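# A PHASE TRANSITION IN THE OMNIBUS TEST FOR CONSTANT MEAN UNDER CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

The statistic $B$ of Barry and Hartigan compares a constant mean with a Brownian mean, assuming independent errors. Suppose that $n+1$ equally spaced observations do have constant mean, but that the errors form a stationary Gaussian first-order autoregression with coefficient $\rho$. Then $B$ is bounded in probability if $\rho<1/3$ and is of order $n$ if $\rho>1/3$. The passage between these regimes is shown to occupy a window of width $n^{-1/3}$. In the window, $B$ is of order $n^{1/3}$, the fitted spline has of order $n^{2/3}$ degrees of freedom, and their joint limit law is found. The likelihood curve then has asymptotically $(\log n)/(2\pi\sqrt3)$ local maxima. The probability that $B=0$, about 0.65 for independent errors, lies in the window between two constant multiples of $n^{-1/8}$. The results extend to stationary Gaussian errors with exponentially decaying correlations, a positive spectral density and a monotonicity property. The threshold is where the long-run variance is twice the variance.

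## 1. Introduction and summary

Let $N=n+1$ and
$$y_i=F(i/N)+e_i,\qquad i=1,\dots,N.$$
Barry and Hartigan (1990) test whether $F$ is constant by treating the errors as independent normals and $F$ as a Brownian motion of unknown level and scale. Their statistic $B_n$ is twice the log likelihood ratio for zero scale. The estimated scale also determines a linear spline estimate of $F$. They derive the null limit law of $B_n$. In their simulations, $B_n=0$ about 65% of the time, and the likelihood curve nearly always has one maximum.

Serially correlated errors can look like a wandering mean. In this paper we ask how much correlation it takes to convince the test that a constant mean wanders, and what happens just as it becomes convinced.

Let $\tau$ be the ratio of the long-run variance of the errors to their variance. For Gaussian errors satisfying condition (1) below, the threshold is $\tau=2$. At and just below it, everything is governed by the scale
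$$L=\bigl(|\tau-2|+n^{-1/3}\bigr)^{-2}.$$
The statistic is of order $L^{1/2}$, the spline has of order $L$ degrees of freedom, and the likelihood curve has about $(\sqrt3/4\pi)\log L$ maxima. Moreover,
$$P\{B_n=0\}\asymp\bigl(|\tau-2|+n^{-1/3}\bigr)^{3/8}$$
uniformly for $\tau\le2+O(n^{-1/3})$, where $\asymp$ means that the ratio is bounded above and below by positive constants.

After differencing, the event $B_n=0$ is the "pile-up" of a moving average estimate at the unit root. For the correctly specified model, see Shephard (1993) and Davis and Dunsmuir (1996). The closest earlier work concerns misspecified moving averages. Tanaka and Satchell (1989) study local maximizers near the unit root, and Pötscher (1991) shows that the global maximizer may behave quite differently and need not approach that root. In spline smoothing, Krivobokova and Kauermann (2007) show that a likelihood choice of the smoothing parameter withstands moderate neglected correlation. Thus the existence of two regimes is known in substance, and Theorem 2 is included to locate the threshold. What we believe to be new is the description of the transition, in Theorems 3, 4 and 5.

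The exponent $1/8$ comes from random polynomials. Near the threshold, the standardized likelihood curve is close, in logarithmic time, to the stationary Gaussian process with correlation $\operatorname{sech}(t/2)$. Dembo, Poonen, Shao and Zeitouni (2002) showed that this process governs the chance that a random polynomial has no real zero. Its persistence exponent $3/16$ was found by Poplavskyi and Schehr (2018) and by FitzGerald, Tribe and Zaboronski (2022), whose sharp estimate we use. Transferring persistence estimates by strong approximation, positive association and Gaussian shifts follows Dembo et al. (2002) and Aurzada and Dereich (2013).

Section 2 defines the statistic and the errors. Section 3 approximates the likelihood curve and derives the limit laws. Section 4 treats zero values and local maxima, and Section 5 specializes to autoregressions.

NOTE. Sums over $r$ run from 1 to $n$ unless marked otherwise, and $\ell=\log N$. The letters $c,C$ denote positive constants. They, the constants in $O(\cdot)$, and the meaning of "large $n$" may depend on the numbers $\delta,A$ of Section 2, but not otherwise on the error law.

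## 2. The test statistic and the errors

Throughout, $F$ is constant and $\{e_i\}$ is a stationary centered Gaussian sequence with autocorrelations $\rho_j$. Its law may depend on $n$. By scale invariance we take its variance to be 1. Put
$$f(\omega)=1+2\sum_{j\ge1}\rho_j\cos j\omega,\qquad R(\theta)=\sum_{j\ge1}\rho_j\theta^{j-1},$$
$$\tau=f(0)=1+2R(1),\qquad \kappa=R'(1).$$
We always assume that, for a fixed $\delta>0$,
$$|\rho_j|\le\delta^{-1}e^{-\delta j},\qquad f\ge\delta,\qquad R'\ge\delta\ \text{ on }[0,1].\tag{1}$$
The last condition holds if all $\rho_j\ge0$ and $\rho_2\ge\delta$. Every first-order autoregression with $0<|\rho|<1$ satisfies (1) for some $\delta$. Where stated, we also assume that, for a fixed $A\ge0$,
$$\tau\le2+An^{-1/3}.\tag{2}$$

Let $\omega_r=\pi r/N$, $u_r=4N^2\sin^2(\omega_r/2)$ and
$$Z_r=(2/N)^{1/2}\sum_{i=1}^N y_i\cos\{\omega_r(i-\tfrac12)\}.$$
Barry and Hartigan's statistic is $B_n=\sup_{K\ge0}Q_n(K)-Q_n(0)$, where
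$$Q_n(K)=-n\log\sum\frac{u_rZ_r^2}{u_r+K}+\sum\log\frac{u_r}{u_r+K}.$$

We reparametrize by $x\in[0,1]$, writing
$$K=\frac{4N^2x^2}{1-x^2},\qquad s=2Nx,\qquad \theta=e^{-h}=\frac{1-x}{1+x}.$$
The *likelihood curve* is $M_n(s)=Q_n(K)-Q_n(0)$, $0\le s\le2N$, extended by continuity to $K=\infty$. We have $K/(u_r+K)=w(\omega_r)$, where
$$w(\omega)=\frac{x^2}{x^2\cos^2(\omega/2)+\sin^2(\omega/2)}=x\Bigl(1+2\sum_{j\ge1}\theta^j\cos j\omega\Bigr).\tag{3}$$
Write $w_r=w(\omega_r)$, and similarly for other functions of $\omega$. The fitted spline has $D_n=1+\sum w_r$ degrees of freedom, evaluated at a maximizer $\hat s$ of $M_n$. Since $w$ decreases from 1 on $[0,\pi]$ and has average $x$,
$$|D_n-\hat s/2|\le1.$$

The product formula for Chebyshev polynomials gives
$$\sum\log\Bigl(1+\frac K{u_r}\Bigr)=\log\frac{\sinh Nh}{N\sinh h},\qquad \sum w_r=Nx\coth Nh-\frac{1+x^2}2.\tag{4}$$
The second identity is the derivative of the first with respect to $\log K$. Define
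$$\varphi=1-\frac{1-w}{\theta}=1-\frac{(1+x)^2\sin^2(\omega/2)}{x^2\cos^2(\omega/2)+\sin^2(\omega/2)},$$
and put $V=\sum Z_r^2$, $V_1=\sum w_rZ_r^2$ and $U(x)=\sum\varphi_rZ_r^2/V$. Then
$$M_n=-n\log\Bigl(1-\frac{V_1}V\Bigr)-\log\frac{\sinh Nh}{N\sinh h}=-n\log(1-U)+\Psi,\tag{5}$$
where $\Psi=\log\{N(1-\theta^2)/(1-\theta^{2N})\}$. Note that $0\le\Psi\le\ell$, that $d\Psi/dx\le1/x$, and that $\sin^2(\omega/2)\le1-\varphi\le4$. By (3),
$$\frac1\pi\int_0^\pi wf=x\{1+2\theta R(\theta)\},\qquad \bar U(x):=\frac1\pi\int_0^\pi\varphi f=x\{2R(\theta)-1\}.\tag{6}$$
In particular $\bar U'(0)=\tau-2$, which explains the threshold.

## 3. The distribution of $B_n$ when the errors are correlated

For independent standard normals $\xi_1,\xi_2,\dots$, define
$$v_s(t)=\frac{s^2}{s^2+\pi^2t^2},\qquad X(s)=\sum_{r=1}^\infty v_s(r)(\xi_r^2-1),$$
$$M(s)=\tau\sum_{r=1}^\infty v_s(r)\xi_r^2-\log\frac{\sinh s}s.$$
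For $\tau=1$, $M$ is Barry and Hartigan's limit process. We allow $s$ to range over the complex sector $\mathbb S=\{|\arg s|\le\pi/4\}$. Derivatives at a real $s$ can then be bounded by Cauchy's estimate on the disc of radius $s/2$. With $S(t)=\sum_{r\le t}(\xi_r^2-1)$, we have on $\mathbb S$
$$X(s)=-\int_0^\infty S(t)\,\partial_tv_s(t)\,dt,\qquad|\partial_tv_s(t)|\le\frac{C|s|^2t}{(|s|^2+t^2)^2}.\tag{7}$$
Put $\kappa^*=\kappa-(\tau-2)^2/8$.

**THEOREM 1.** *Assume (1). For large $n$, the $\xi_r$ can be defined jointly with the data so that the following hold on an event $\Omega_n$ of probability at least $1-C/n$.*

(a) *For $0<x\le1$,*
$$|U-\bar U|+x|U'-\bar U'|\le C\ell(x/N)^{1/2}.$$

(b) *$M_n$ extends analytically to $s\in\mathbb S$, $|s|\le N^{7/10}$, and there*
$$|M_n(s)-M(s)+\kappa^*s^2/N|\le CN^{-1/10}\min(|s|^2,|s|^{1/2}).$$

(c) *If (2) holds, $M_n$ and $M_n'$ are negative on $[N^{7/10}/2,\,2N]$.*

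PROOF. The $N\times N$ matrix with entries
$$\sum_{k\in\mathbb Z}(\rho_{i-j+2kN}+\rho_{i+j-1+2kN})$$
has the cosine vectors defining the $Z_r$ as eigenvectors, with eigenvalues $f_r$. The entries of its difference from $(\rho_{i-j})$ have absolute sum at most $2\sum_{j\ge1}j|\rho_j|$. So the covariance matrix $\Gamma$ of $Z$ differs from $\operatorname{diag}(f_r)$ by $O(1/N)$ in each entry.

Set $(\xi_1,\dots,\xi_n)^T=\Gamma^{-1/2}Z$ and adjoin independent $\xi_r$ for $r>n$. If $\mathbf e_r$ is the $r$th unit vector, the standard deviation of $Z_r-f_r^{1/2}\xi_r$ is
$$\|(\Gamma^{1/2}-f_r^{1/2}I)\mathbf e_r\|=\|(\Gamma^{1/2}+f_r^{1/2}I)^{-1}(\Gamma-f_rI)\mathbf e_r\|\le CN^{-1/2}.$$
Normal and chi-square tail bounds now show that, with probability at least $1-C/n$,
$$|Z_r^2-f_r\xi_r^2|\le C\ell N^{-1/2}\quad(r\le n),\qquad |S(k)|\le Ck^{1/2}\log(Nk)\quad(k\ge1).\tag{8}$$
Let $\Omega_n$ be this event. The rest of the proof is deterministic.

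PROOF OF (a). Let
$$\Lambda(\omega)=\sum_{\omega_r\le\omega}Z_r^2-\frac N\pi\int_0^\omega f.$$
Since $f'$ is bounded, (8) and summation by parts give $|\Lambda(\omega)|\le C\ell(N\omega)^{1/2}$. In particular, $V=N+O(\ell N^{1/2})$.

For $x\in\mathbb S$ with $|x|\le2$, the denominator in (3) has modulus at least $c(|x|^2+\omega^2)$. Hence
$$|\partial_\omega w|+|\partial_\omega\varphi|\le\frac{C|x|^2\omega}{(|x|^2+\omega^2)^2},\qquad|w(\pi)|+|\varphi(\pi)|\le C|x|.$$
Integrating by parts against $\Lambda$ and using (6),
$$V_1=Nx\{1+2\theta R(\theta)\}+O(\ell|s|^{1/2}),\qquad VU=N\bar U+O(\ell|s|^{1/2}).\tag{9}$$
As $|\bar U|\le C|x|$, this bounds $U-\bar U$ as required. Cauchy's estimate bounds its derivative.

PROOF OF (b). Put
$$m=\min(|s|,|s|^2),\qquad\Delta=\ell^3\bigl(mN^{-1/2}+|s|^3N^{-2}\bigr).$$
In the stated range, $\Delta\le CN^{-1/10}\min(|s|^2,|s|^{1/2})$. So errors $O(\Delta)$ are admissible. They include errors $O(\ell|x|^2N^{1/2})$.

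Since $\sum|w_r|\le Cm$, (8) gives $V_1=\sum f_rw_r\xi_r^2+O(\Delta)$. Next, $f(\omega)-\tau=O(\omega^2)$, $f'(\omega)=O(\omega)$, and
$$w(\omega)-v_s(N\omega/\pi)=\frac{x^2\{\omega^2/4-(1-x^2)\sin^2(\omega/2)\}}{\{x^2\cos^2(\omega/2)+\sin^2(\omega/2)\}(x^2+\omega^2/4)}.$$
Therefore, if $\psi$ is either this difference or $(f-\tau)w$, then $|\psi|+\omega|\psi'|\le C|x|^2$. Summation by parts and (8), applied also to the terms of $X$ with $r>n$, yield
$$\sum f_rw_r(\xi_r^2-1)=\tau X(s)+O(\ell|x|^2N^{1/2}).$$
The same bound on $\psi$ lets us replace $\sum(f_r-\tau)w_r$ by its integral, with error $O(\ell|x|^2)$. By (6), and because $1-\theta^j=2jx+O(j^2|x|^2)$,
$$\sum(f_r-\tau)w_r=-2Nx\sum_{j\ge1}\rho_j(1-\theta^j)+O(\Delta)=-\frac{s^2}N\sum_{j\ge1}j\rho_j+O(\Delta).$$
Since $Nh=s+O(|s||x|^2)$, (4) gives
$$\sum w_r=\tfrac12(s\coth s-1)+O(|x|^2)=\sum_{r=1}^\infty v_s(r)+O(\Delta),$$
$$\log\frac{\sinh Nh}{N\sinh h}=\log\frac{\sinh s}s+O(\Delta).$$
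Collecting terms,
$$V_1=\tau\sum_{r=1}^\infty v_s(r)\xi_r^2-\frac{s^2}N\sum_{j\ge1}j\rho_j+O(\Delta).$$

By (7) and (8), it follows that $|V_1|\le C\ell m=o(N)$. So the logarithm in (5) is analytic, and
$$-n\log(1-V_1/V)=V_1+V_1^2/(2N)+O(\Delta).$$
For $|s|\ge1$, (9) gives $V_1=\tau s/2+O(\ell|s|^{1/2}+|s|^2/N)$, whence
$$V_1^2/(2N)=\tau^2s^2/(8N)+O(\Delta).$$
For $|s|\le1$, both sides of this relation are $O(\Delta)$. Finally,
$$\sum_{j\ge1} j\rho_j-\tau^2/8=\kappa+(\tau-1)/2-\tau^2/8=\kappa^*.$$

PROOF OF (c). Since $R'\ge\delta$, $1-\theta\ge x$ and $d\theta/dx<0$, both $\bar U/x$ and $\bar U'$ are at most $\tau-2-2\delta x$. For $x\ge N^{-3/10}/4$ and large $n$, (2) and (a) therefore give $U\le-\delta x^2$ and $U'\le-\delta x$. By (5),
$$M_n\le-cnx^2+\ell<0,\qquad dM_n/dx\le-n\delta x/4+1/x<0.\qquad\square$$

Define the drift $d(s)=(\tau-2)s/2-\kappa^*s^2/N$. By (b), on $\Omega_n$,
$$M_n(s)=\tau X(s)+d(s)+O(|s|^{2/5}),\qquad s\in\mathbb S,\ |s|\le N^{7/10}.\tag{10}$$
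Since $|\tau-2|\le L^{-1/2}$ and $1/N\le L^{-3/2}$,
$$|d(s)|\le C|s|L^{-1/2}(1+|s|/L).\tag{11}$$
Under (2), $1/9\le L\le n^{2/3}$ for large $n$.

**LEMMA 1.** *Assume (1) and (2), and let $\varepsilon>0$. There is $A_1\ge9$ such that, for large $n$, with probability at least $1-\varepsilon$, both $M_n$ and $M_n'$ are negative on $[A_1L,2N]$. There is also an event $\mathcal E_1$, decreasing in each $\xi_r^2$ and of probability at least $1-\varepsilon$, such that $M_n<0$ on this interval whenever $\mathcal E_1\cap\Omega_n$ occurs.*

PROOF. By Theorem 1(c), we need only consider $s\le N^{7/10}/2$. For large $n$, both $d(s)/s$ and $d'(s)$ are then at most
$$(\tau-2)/2+|\tau-2|/4-\delta s/N.$$
If $2-\tau\ge n^{-1/3}$, this is at most $-L^{-1/2}/8$. Otherwise $L\asymp n^{2/3}$, and the same bound holds for $s\ge A_1L$ when $A_1$ is large.

By (7) and $E|S(t)|\le(2t)^{1/2}$,
$$E\sup_{s\in\mathbb S,\,|s|\ge s_1}\frac{|X(s)|}{|s|}\le C\int_0^\infty\frac{t^{1/2}\,dt}{s_1^2+t^2}\le Cs_1^{-1/2}.\tag{12}$$
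Take $\mathcal E_1=\{\tau X(s)\le sL^{-1/2}/16\text{ for all }s\ge A_1L\}$. For large $A_1$, (10), (12) and Markov's inequality prove the assertions about $M_n$. Applying Cauchy's estimate to $X$ and to the remainder in (10) proves the assertion about $M_n'$. $\square$

**THEOREM 2.** *Fix an error law satisfying (1).*

(a) *If $\tau<2$, then $B_n\to\sup_{s\ge0}M(s)$ in distribution, $D_n=O_p(1)$, and $P\{B_n=0\}\to P\{\sup M=0\}$.*

(b) *If $\tau>2$, then $B_n/n\to-\log(1-\max\bar U)>0$ in probability. If $\bar U$ has a unique maximizer on $[0,1]$, then $D_n/n$ converges to it in probability.*

PROOF. For (a), $L$ is bounded. By Lemma 1 and (12), both $M_n$ and $M$ are negative beyond a fixed $s_1$, except with arbitrarily small probability. On $(0,s_1]$, $(M_n-M)/s^2\to0$ uniformly in probability. The variable $\sup_{0<s\le s_1}M(s)/s^2$ is strictly increasing in $\xi_1^2$, so it has no atom. The three claims follow.

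For (b), Theorem 1(a) and (5) give $M_n/n\to-\log(1-\bar U)$ uniformly in probability. Also $\bar U(0)=0<\bar U'(0)$. $\square$

Near the threshold we need a Gaussian approximation to $X$. By Komlós, Major and Tusnády (1976), there is for each $k$ a coupling of $S$ with a standard Brownian motion $W$ such that
$$P\Bigl\{\sup_{t\le k}|S(t)-\sqrt2W(t)|>C\log k+z\Bigr\}\le Ce^{-cz},\qquad z>0.$$
Apply this independently to the increments on each of the blocks $(0,1]$ and $(2^{k-1},2^k]$, $k\ge1$. This gives a Brownian motion $W$ on $[0,\infty)$. The field $\mathcal F_k$ generated by $S$ and $W$ up to time $2^k$ is independent of their later increments.

Let $\mathcal B_k\in\mathcal F_k$ be the event that the coupling error within block $k$ exceeds $2^{2k/5}$. Then
$$P(\mathcal B_k)\le C\exp(-c2^{2k/5}).$$
Let $\nu$ be the last $k\ge1$ for which $\mathcal B_k$ occurs, with $\nu=0$ if there is none. It is finite almost surely. Put
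$$G(s)=\sqrt2\int_0^\infty v_s(t)\,dW(t),\qquad H_k=\sup_{t\le2^k}\{|S(t)|+\sqrt2|W(t)|\}.$$
On $\{\nu\le k\}$ we have $|S(t)-\sqrt2W(t)|\le H_k+Ct^{2/5}$ for all $t$. By (7) and its analogue for $G$, on this event
$$|X(s)-G(s)|\le C_1(H_k+|s|^{2/5}),\qquad s\in\mathbb S,\tag{13}$$
with $C_1$ an absolute constant.

For positive arguments, direct integration gives
$$E\,G(s)G(s')=\frac{ss'}{s+s'}.$$
Thus $a^{-1/2}G(a\,\cdot)$ has the law of $G$ for every $a>0$. The process
$$Y(t)=\sqrt2\,e^{-t/2}G(e^t)$$
is stationary, with covariance $\operatorname{sech}(t/2)$, and is therefore ergodic.

**THEOREM 3.** *Let the error laws satisfy (1).*

(a) *If $n^{1/3}(\tau-2)\to\gamma\in\mathbb R$ and $\kappa\to\kappa_0$, then $(n^{-1/3}B_n,\ 2n^{-2/3}D_n)$ converges in distribution to the maximum and the maximizer of*
$$2G(z)+\gamma z/2-\kappa_0z^2,\qquad z\ge0.$$

(b) *If $\tau\to2$ and $n^{1/3}(2-\tau)\to\infty$, then $\bigl((2-\tau)B_n,\ 2(2-\tau)^2D_n\bigr)$ converges in distribution to the maximum and the maximizer of $2G(z)-z/2$.*

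*In each case, almost surely, the maximizer is unique and both limits are positive and finite.*

PROOF. Let $L_0=n^{2/3}$ in (a) and $L_0=(2-\tau)^{-2}$ in (b). Then $L_0\asymp L\to\infty$, and $L_0^{-1/2}d(L_0z)$ converges to the stated drift. By (10) and (13), with $k=\nu$,
$$L_0^{-1/2}\{M_n(L_0z)-2G(L_0z)-d(L_0z)\}\to0\tag{14}$$
in probability, uniformly on bounded subsets of $\mathbb S$. Lemma 1 shows that $\hat s/L_0=O_p(1)$.

The limit process is continuous. It tends to $-\infty$, because (12) also holds for $G$. Its maximum is positive, because ergodicity of $Y$ gives $\limsup_{z\downarrow0}G(z)/\sqrt z=\infty$. Its increments have positive variance, and a continuous Gaussian process on $[0,\infty)$ with this property has almost surely at most one maximizer [Kim and Pollard (1990), Lemma 2.6]. The continuous mapping theorem and $|D_n-\hat s/2|\le1$ complete the proof. $\square$

## 4. Zero values and local maxima

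**THEOREM 4.** *Assume (1) and (2). For large $n$,*
$$c\bigl(|\tau-2|+n^{-1/3}\bigr)^{3/8}\le P\{B_n=0\}\le C\bigl(|\tau-2|+n^{-1/3}\bigr)^{3/8}.$$

PROOF. We must show that $P\{B_n=0\}\asymp L^{-3/16}$. Put
$$b_L(s)=s^{2/5}+s^{3/5}L^{-1/10}.$$
The proof of the following lemma is postponed.

**LEMMA 2.** *For each $\beta>0$ there are $s_0\ge1$ and $c,C>0$, depending on $\beta$, such that for every $L\ge1$,*
$$P\{X\le\beta b_L\text{ on }[1,L]\}\le CL^{-3/16},$$
$$P\{X\le-\beta b_L\text{ on }[s_0,L]\}\ge cL^{-3/16}.$$
*The second interval is empty if $L<s_0$.*

For the upper bound, we may suppose that $L\ge1$. On $\Omega_n\cap\{B_n=0\}$, (10), (11) and $\tau\ge\delta$ imply that $X\le Cb_L$ on $[1,L]$. Hence
$$P\{B_n=0\}\le CL^{-3/16}+C/n.$$
This suffices, since $L^{-3/16}\ge n^{-1/8}$.

For the lower bound, take $A_1$ and $\mathcal E_1$ from Lemma 1 with $\varepsilon=1/2$, and put $L_1=A_1L$. On $[1,L_1]$, the drift and the remainder in (10) are $O(b_{L_1})$. We can thus fix $\beta$, and with it $s_0$, so that on $\Omega_n$ the event
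$$\mathcal E_2=\{X\le-\beta b_{L_1}\text{ on }[s_0,L_1]\}$$
forces $M_n<0$ on $[s_0,L_1]$.

Next let $\mathcal E_3=\{\sum_{r=1}^\infty\xi_r^2/r^2\le\varepsilon_0\}$, which has positive probability for every $\varepsilon_0>0$. For a small fixed $\varepsilon_0$ it implies
$$M(s)\le\tau\varepsilon_0s^2/\pi^2-\log(\sinh s/s)\le-cs^2,\qquad0\le s\le s_0.$$
By Theorem 1(b), for large $n$, $M_n<0$ on $(0,s_0]$ whenever $\mathcal E_3\cap\Omega_n$ occurs.

The three events are decreasing in the independent variables $\xi_r^2$. They are therefore positively correlated, by the inequality of Harris (1960). Thus, for large $n$,
$$P\{B_n=0\}\ge P(\mathcal E_1)P(\mathcal E_2)P(\mathcal E_3)-C/n\ge cL^{-3/16}.\qquad\square$$

We deduce Lemma 2 from its Gaussian counterpart.

**LEMMA 3.** *There are absolute constants $c,C$ such that, for $\beta\ge0$ and $L\ge1$,*
$$P\{G\le\beta b_L\text{ on }[1,L]\}\le Ce^{C\beta}L^{-3/16},$$
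$$P\{G\le-\beta b_L\text{ on }[1,L]\}\ge ce^{-C(\beta+\beta^2)}L^{-3/16}.$$

PROOF OF LEMMA 3. FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) prove the following. A power series with independent standard normal coefficients has no zero in $[-1+2\varepsilon,1-2\varepsilon]$ with probability asymptotic, as $\varepsilon\downarrow0$, to a positive constant times $\varepsilon^{3/8}$.

Evaluated at $\tanh(t/2)$ and standardized, the series has the law of $Y$. The interval becomes one of length $2\log\{(1-\varepsilon)/\varepsilon\}$. By symmetry, and since $Y$ almost surely has no double zero,
$$p(T):=P\{Y\le0\text{ on }[0,T]\}\asymp e^{-3T/16},\qquad T\ge0.\tag{15}$$

For an interval $I$, let $E_I$ denote expectation given $\{Y\le0\text{ on }I\}$. Let $\eta$ be a finite linear combination of values of $Y$, with variance $\sigma^2$, and put $g(t)=E\,\eta Y(t)$. The Cameron–Martin formula gives, for real $a$,
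$$q(a):=\frac{P\{Y+ag\le0\text{ on }I\}}{p(|I|)}=e^{-a^2\sigma^2/2}E_Ie^{a\eta}.$$
Gaussian measures are log-concave [Borell (1974)] and the conditioning event is convex, so $\log q$ is concave. Its tangent at 0 gives an upper bound, and Jensen's inequality gives a lower bound:
$$\exp(aE_I\eta-a^2\sigma^2/2)\le q(a)\le\exp(aE_I\eta).\tag{16}$$
In particular,
$$E_I\exp\{a(\eta-E_I\eta)\}\le e^{a^2\sigma^2/2}.\tag{17}$$

By (15), we can fix $T_0$ with $p(T+T_0)\le p(T)/2$ for all $T\ge0$. Apply (17) to the values and increments of $Y$, noting that $\operatorname{Var}\{Y(t)-Y(t')\}\le(t-t')^2/4$. The chaining bound for sub-Gaussian processes gives
$$E_I\sup_{t\in J}|Y(t)-E_IY(t)|\le C$$
for every $I$ and every interval $J$ of length $T_0$.

Now let $T=\log L$. For an integer $j\in[0,T]$, take $I=[j,T]$ and $J=[j-T_0,j]$. Given $Y\le0$ on $I$, the process is positive somewhere in $J$ with probability at least $1/2$. By the last display, some point $t_j\in J$ therefore has $E_IY(t_j)\ge-C$. By (17), $E_Ie^{-Y(t_j)}\le C$. Hence
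$$\exp\{-E_{[0,T]}Y(t_j)\}\le E_{[0,T]}e^{-Y(t_j)}\le C\,\frac{p(T-j)}{p(T)}\le Ce^{3j/16}.$$
So $E_{[0,T]}Y(t_j)\ge-C(1+j)$. By time reversal, the same holds at $T-t_j$.

Choose
$$\eta=\sum_{0\le j\le T}e^{-j/10}\{Y(t_j)+Y(T-t_j)\}.$$
Then $\sigma^2\le C$ and $E_{[0,T]}\eta\ge-C$. All covariances of $Y$ are positive, so the terms $j=\lfloor t\rfloor$ and $j=\lfloor T-t\rfloor$ show that
$$g(t)\ge c\bigl(e^{-t/10}+e^{-(T-t)/10}\bigr)=c\,e^{-t/2}b_L(e^t),\qquad0\le t\le T.$$
Apply (16) with $I=[0,T]$. Taking $a=-\sqrt2\beta/c$ gives the upper bound of the lemma, and $a=\sqrt2\beta/c$ gives the lower bound. $\square$

PROOF OF LEMMA 2. Let
$$\mathcal A=\{X\le\beta b_L\text{ on }[1,L]\}\cup\{G\le0\text{ on }[1,L]\}.$$
We first show that there is $k_0$ such that, for all $k\ge k_0$ and $\mathcal E\in\mathcal F_k$,
$$P(\mathcal A\cap\mathcal E\cap\{\nu\le k\})\le C2^{3k/16}L^{-3/16}P(\mathcal E)^{1/2}.\tag{18}$$

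This is trivial if $2^k>L$. Otherwise put
$$G_k(s)=\sqrt2\int_{2^k}^\infty v_s(t)\,dW(t).$$
This process is independent of $\mathcal F_k$. Integration by parts gives $|G-G_k|\le H_k$ for real $s$. By (13), the event in (18) implies $G_k\le C(b_L+H_k)$ on $[2^k,L]$.

With probability at least $1/2$, independently of $G_k$, we have $H_k\le C2^{k/2}$. So for a fixed $z\ge0$,
$$\begin{aligned}P\{G_k\le C(b_L+z)\text{ on }[2^k,L]\}&\le2P\{G\le C(b_L+z+2^{k/2})\text{ on }[2^k,L]\}\\&\le C\exp(Cz2^{-k/2})\,(L/2^k)^{-3/16}.\end{aligned}$$
The last step uses the scaling of $G$ and Lemma 3, together with the fact that both $2^{-k/2}b_L(2^ks)$ and 1 are at most $b_{L/2^k}(s)$ for $s\ge1$.

Now condition on $\mathcal F_k$, set $z=H_k$ and apply the Cauchy–Schwarz inequality. By Doob's inequality and the normal and chi-square moment generating functions, $E\exp(2CH_k2^{-k/2})$ is bounded over $k\ge k_0$ if $k_0$ is large. This proves (18).

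Since $\{\nu=j\}\subset\mathcal B_j\cap\{\nu\le j\}$, summing (18) over $j>k$ gives
$$P(\mathcal A\cap\{\nu>k\})\le\varepsilon_kL^{-3/16},\qquad k\ge k_0,\tag{19}$$
where $\varepsilon_k\to0$ does not depend on $L$. The upper bound of the lemma follows from (18) and (19), with $k=k_0$ and $\mathcal E$ the whole space.

For the lower bound, let
$$\mathcal A'=\{G\le-(\beta+2C_1)b_L\text{ on }[1,L]\}\subset\mathcal A.$$
By Lemma 3, $P(\mathcal A')\ge3c_0L^{-3/16}$ for some $c_0>0$. Choose $k\ge k_0$ with $\varepsilon_k\le c_0$. By (18), choose $z\ge1$, independent of $L$, so that
$$P(\mathcal A\cap\{H_k>z\}\cap\{\nu\le k\})\le c_0L^{-3/16}.$$
Then $\mathcal A'\cap\{\nu\le k,\ H_k\le z\}$ has probability at least $c_0L^{-3/16}$. On this event, (13) gives $X\le-\beta b_L$ on $[z^{5/2},L]$. $\square$

**THEOREM 5.** *Assume (1), (2) and $\tau\to2$. The number $J_n$ of local maxima of the likelihood curve satisfies*
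$$\frac{J_n}{\log L}\to\frac{\sqrt3}{4\pi}\quad\text{in probability}.$$
*In particular, $J_n/\log n\to1/(2\pi\sqrt3)$ in probability if $\tau-2=O(n^{-1/3})$.*

PROOF. The process $Y_1(t)=e^{t/2}G'(e^t)$ is stationary and Gaussian, with covariance $\frac14\operatorname{sech}^3(t/2)$. Its correlation function has second derivative $-3/4$ at 0. By Rice's formula and the ergodic theorem, its zeros have asymptotic density $\sqrt3/(2\pi)$. We also have
$$P\Bigl\{\min_{[0,1]}(|Y_1|+|Y_1'|)\le\varepsilon\Bigr\}\le C\varepsilon^{1/4}.\tag{20}$$
To see this, take $\varepsilon<1$. Outside an event of probability $C\varepsilon^{1/4}$, $|Y_1'|+|Y_1''|\le\varepsilon^{-1/4}$ on $[0,1]$. The event in (20) then forces $|Y_1|+|Y_1'|\le2\varepsilon^{3/4}$ at a point of a grid of spacing $\varepsilon$. Since $(Y_1,Y_1')$ has a bounded density, this has probability at most $C\varepsilon^{1/2}$.

Let $T=\log L$ and $\Phi_n(t)=\tau^{-1}e^{t/2}M_n'(e^t)$. By (10), (11), (13) and Cauchy's estimate, on $\Omega_n$ and for $0\le t\le T$,
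$$|\Phi_n-Y_1|+|\Phi_n'-Y_1'|\le\zeta(t):=C(1+H_\nu)\bigl(e^{-t/10}+e^{-(T-t)/10}\bigr).$$
The law of $H_\nu$ does not depend on $n$. Restrict to an event of high probability on which $H_\nu$ is bounded, and sum (20) over unit intervals. We find that, for a large fixed $t_*$ and all large $n$, with probability as near 1 as we please,
$$|Y_1|+|Y_1'|>\zeta\ \text{ on }[t_*,T-t_*],\qquad|Y_1|>\zeta\ \text{ at both endpoints}.$$
Every convex combination of $Y_1$ and $\Phi_n$ then has only simple zeros in this interval, and none at its ends. So the two functions have equally many zeros there. Those of $\Phi_n$ are alternately maxima and minima of $M_n$. This accounts for $\{\sqrt3/(4\pi)+o_p(1)\}T$ maxima.

It remains to show that $M_n'$ has $O_p(1)$ other zeros. By Lemma 1, we need only consider $(0,e^{t_*}]$ and $[e^{-t_*}L,A_1L]$.

On the first range, Theorem 1(b) and Cauchy's estimate show that $M_n'(s)/s$ converges uniformly in law to $M'(s)/s$, with $\tau=2$. This limit is almost surely nonzero at 0, so with high probability there are no zeros near 0. On the rest of the range the convergence holds in a complex neighborhood, and Hurwitz's theorem shows that the number of zeros is tight.

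On the second range, every subsequence has a further subsequence covered by Theorem 3(a) or (b). Along it, by (14), the rescaled curve converges in law, locally uniformly in $\mathbb S$, to a nonconstant analytic function. Hurwitz's theorem again gives tightness. $\square$

## 5. Autoregressive errors

Let $\rho_j=\rho^j$ with $0<|\rho|<1$. Then
$$R(\theta)=\frac\rho{1-\rho\theta},\qquad\tau=\frac{1+\rho}{1-\rho},\qquad\kappa=\frac{\rho^2}{(1-\rho)^2},\qquad1-\bar U(x)=\frac{(1+x)^2}{1+\tau x}.$$
The threshold is $\rho=1/3$, and (1) holds with a common $\delta$ in a neighborhood of it.

For fixed $\rho>1/3$, $\bar U$ is maximized at $x=1-2/\tau$. Theorem 2 gives, in probability,
$$\frac{B_n}n\to\log\frac{(1+\rho)^2}{8\rho(1-\rho)},\qquad\frac{D_n}n\to\frac{3\rho-1}{1+\rho}.$$
For $\rho=1/3+an^{-1/3}$, Theorem 3 gives, in distribution,
$$n^{-1/3}B_n\to\max_{z\ge0}\bigl\{2G(z)+\tfrac94az-\tfrac14z^2\bigr\}.$$
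For fixed $\rho<1/3$, Theorems 2 and 4 show that $P\{B_n=0\}$ has a positive limit, which is of exact order $(1/3-\rho)^{3/8}$ as $\rho\uparrow1/3$. Table 1 collects the orders of magnitude.

TABLE 1. *Orders of the statistic, the fitted degrees of freedom and the probability of a zero value, for constant mean and Gaussian first-order autoregressive errors.*

| Coefficient | $B_n$ | $D_n$ | $P\{B_n=0\}$ |
|---|---|---|---|
| Fixed $\rho<1/3$ | $O_p(1)$ | $O_p(1)$ | positive limit |
| $\rho=1/3-\varepsilon$, $\ n^{-1/3}\ll\varepsilon\ll1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{3/8}$ |
| $\rho=1/3+O(n^{-1/3})$ | $n^{1/3}$ | $n^{2/3}$ | $n^{-1/8}$ |
| Fixed $\rho>1/3$ | $n$ | $n$ | tends to 0 |

Two of the competitors in Barry and Hartigan's simulations correspond to the two ends of the likelihood curve. Von Neumann's ratio, at $K=\infty$, converges to $2(1-\rho)$, so it rejects a constant mean with probability tending to 1 for every $\rho>0$. The Nyblom–Mäkeläinen statistic, which measures the slope at $K=0$, is a multiple of $n\sum Z_r^2/(u_rV)$. By (8), this quantity is bounded in probability for every fixed $\rho$. The $B$ test lies between them. For fixed $\rho$ and any fixed positive critical value, it rejects with probability tending to 1 exactly when $\rho\ge1/3$.
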